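# Nearly Tight Bounds on the Data Size Needed for Telling a Reliable Rule from Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a data set of $m$ true and $m$ false examples, drawn independently from two unknown distributions on $\{0,1\}^n$. A pattern is a reliable rule if it appears in a true example with probability at least $a_1$ and in a false example with probability at most $a_0$. We assume that $a_1-a_0$ is at least a positive constant. Even with random labels, a data set can contain perfect-looking rules until $m$ is almost linear in $n$. We ask how many examples are needed, in the worst case over the distributions, to distinguish random labels from the presence of a reliable rule. We prove that the answer is
$$n^{4/5}+(1-a_1)n$$
up to polylogarithmic factors. If the label depends on an example only through the rule, possibly with noise, then the answer is $n^{4/5}$ up to such factors, and a linear-time test attains it. In that case real data can be told from random data polynomially earlier than deceptive rules are guaranteed to vanish, and earlier than a reliable rule can in general be found.

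**Keywords:** frequent/infrequent item sets, conjunctions, random labels, two-sample testing, probabilistic analysis.

## 1 Introduction

Let $\mathbb B=\{0,1\}$. Consider a data set consisting of a list $X_1$ of $m$ true examples and a list $X_0$ of $m$ false examples, drawn from unknown distributions $P_1$ and $P_0$ on $\mathbb B^n$. We call $(P_1,P_0)$ the *domain* and $m$ the *data size*. A *pattern* $r=(J,b)$, where $J\subseteq\{1,\dots,n\}$ and $b\in\mathbb B^J$, *appears* in $x$ if $x|_J=b$. For $\omega\in\mathbb B$, let $f(r,X_\omega)$ be the fraction of $X_\omega$ in which $r$ appears, and let $c_\omega(r)$ be the corresponding probability under $P_\omega$.

A pattern is an $(a_1,a_0)$-*good* rule if $f(r,X_1)\ge a_1$ and $f(r,X_0)\le a_0$. We call it $(a_1,a_0)$-*reliable* if $c_1(r)\ge a_1$ and $c_0(r)\le a_0$. A domain is *random* if $P_1=P_0$, so that the labels carry no information on the examples. The common distribution may be arbitrary. Every good rule obtained from a random domain is deceptive.

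Haraguchi and Yagiura [11] set out to judge from a small data set whether its good rules reflect the domain. They proposed that the data size should exceed the threshold at which random data cease to contain good rules, and bounded this threshold under assumptions on the densities (see also [12]). In the worst case over random domains, the threshold lies between $\Omega(n/\log n)$ and $O(n)$ (Section 3). This leaves a basic question. When the data set is so small that good rules exist whatever the labels are, can we still tell a real rule from chance?

In this paper, we determine the worst-case data size needed for this judgment, up to polylogarithmic factors, whenever $a_1-a_0$ is at least a positive constant (Theorem 7).

- Distinguishing random domains from domains with an $(a_1,a_0)$-reliable rule needs data size $\tilde\Theta(n^{4/5}+(1-a_1)n)$. For fixed $a_1<1$, it needs $\Theta(n)$.
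- If the label depends on an example only through the reliable rule, the size is $\tilde\Theta(n^{4/5})$. The upper bound allows noisy labels and is attained in linear time. The lower bound holds even without noise.

The lower bounds rest on a coding lemma. Against an observer who sees $m$ examples, a pattern on $n$ variables can imitate an arbitrary Boolean function on about $n^2/m$ points. Comparing two distributions on $W$ points needs about $W^{2/3}$ examples, and $m=(n^2/m)^{2/3}$ gives $m=n^{4/5}$. Our tests show that nothing substantially harder can be built.

The problem is related to several lines of work. Toivonen [17] and Riondato and Upfal [16] bound the sample size at which the frequencies of item sets are estimated accurately. Distinguishing structured labels from random ones is called *refutation* by Vadhan [18] and by Kothari and Livni [14], who relate it to learning. General bounds for tests of this kind in terms of Rademacher complexity have a quadratic gap [3, 10]. For noiseless patterns, the corresponding arguments place the answer between $\sqrt n$ and $n$.

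Two neighboring problems admit no polynomial saving over learning. Distinguishing a conjunction from functions far from every conjunction needs $\tilde\Omega(n)$ examples [6], and distinguishing a halfspace from random labels needs $\Omega(n)$ [7]. Kong and Valiant [13] obtain sublinear bounds for linear models under conditions on the distribution of the examples. Our tests need no such conditions.

If all examples are unit vectors, our problem is a form of closeness testing, whose sample complexity is $\Theta(n^{2/3})$ [1, 4, 19]. We borrow the construction with heavy and light elements from that work. The exponent $4/5$ also occurs in comparing distributions on the line by unions of intervals [9]. The main difference here is that an example may contain many items with arbitrary correlations.

## 2 Probabilistic Analyses

### 2.1 Preliminaries

We make two assumptions throughout.

**Assumption 1** The examples are mutually independent. The $m$ true examples have distribution $P_1$, and the $m$ false examples have distribution $P_0$.

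**Assumption 2** The thresholds $a_1,a_0\in[0,1]$ satisfy $a_1-a_0\ge\varepsilon$ for a fixed $\varepsilon>0$. They may otherwise depend on $n$.

We take $n$ sufficiently large, and implicit constants may depend on $\varepsilon$.

A domain is a *single-rule domain* if it has an $(a_1,a_0)$-reliable rule $r$ such that $P_1(x)/(P_1(x)+P_0(x))$, wherever defined, depends only on whether $r$ appears in $x$. Such domains arise when the labels given by $r$ are flipped at random. In a single-rule domain,
$$P_1(x)=\frac{1-c_1(r)}{1-c_0(r)}P_0(x)\le(1-\varepsilon)P_0(x)\quad\text{whenever } r \text{ does not appear in } x. \tag{1}$$
Every domain with a $(1,0)$-reliable rule is a single-rule domain.

A *test* is a possibly randomized procedure that reads the data set and accepts or rejects it. Let $m^*(n,a_1,a_0)$ be the least data size for which some test

- accepts with probability at least $2/3$ on every random domain, and
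- rejects with probability at least $2/3$ on every domain with an $(a_1,a_0)$-reliable rule.

Define $m^*_{\rm s}(n,a_1,a_0)$ in the same way, requiring rejection only on single-rule domains. Clearly $m^*_{\rm s}\le m^*$.

We write $d(\cdot,\cdot)$ for total variation distance, and $(V)_t=V(V-1)\cdots(V-t+1)$. The following bounds are standard [2].

**Theorem 1 (Bernstein, Hoeffding)** Let $S$ be binomial with parameters $m$ and $\mu$. For $\eta\in(0,1]$ and $t>0$,
$$\Pr\left(|S/m-\mu|>\eta\mu+\frac{2t}{\eta m}\right)\le2e^{-t},\qquad \Pr(|S/m-\mu|>\eta)\le2e^{-2m\eta^2}.$$

**Theorem 2 (Efron–Stein)** If a function of $t$ independent variables changes by at most $c$ when one variable changes, then its variance is at most $c^2t/2$.

### 2.2 Upper Bounds on $m^*_{\rm s}$ and $m^*$

We first compare the means of two distributions on sparse vectors. The statistic is a cross product as in [5], with weights based on the flattening idea of [8].

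**Lemma 1** Let $Q_1,Q_0$ be distributions on the vectors in $\mathbb B^N$ with at most $L$ ones, and let $\mu_1,\mu_0$ be their means. Suppose that $g>0$ and
$$m^{3/2}\ge10^5L(N+mL)/g^2. \tag{2}$$
There is a test that uses $3m$ vectors from each distribution and $O(Nm)$ arithmetic operations, with the following property. With probability at least $0.98$, it accepts if $Q_1=Q_0$ and rejects if $\|\mu_1-\mu_0\|_1\ge g$.

**Proof.** Let $\Delta=\mu_1-\mu_0$. For $z\sim(Q_1+Q_0)/2$, put $\pi=\mathbf Ez$ and $\Sigma=\mathbf Ezz^\top$. Draw $m$ vectors from this mixture, and let $N_j$ be the number of them with a one in coordinate $j$. Set $w_j=1/(1+N_j)$ and $D=\operatorname{diag}(\sqrt{w_j})$. Let $F$ be the Frobenius norm of $D\Sigma D$.

We have $w_j\le1$, $\Sigma_{jk}\le\pi_k$ and $\pi_k\mathbf Ew_k\le1/m$. Hence
$$\mathbf EF^2=\sum_{j,k}\mathbf E[w_jw_k]\,\Sigma_{jk}^2\le\frac1m\sum_{j,k}\Sigma_{jk}\le\frac{L^2}m.$$
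Thus $F\le10L/\sqrt m$ with probability at least $0.99$. Fix weights for which this holds. Put $\theta=g^2/(2(N+mL))$ and $u=F/m$. By (2), $u\le\theta/1000$.

Let $Y$ and $Y'$ be independent estimates of $\Delta$, each the difference of the averages of $m$ new vectors from $Q_1$ and $m$ new vectors from $Q_0$. The test rejects if $S=\langle DY,DY'\rangle\ge\theta$. By the Cauchy–Schwarz inequality,
$$s:=\mathbf ES=\sum_jw_j\Delta_j^2\ge\frac{\|\Delta\|_1^2}{\sum_j(1+N_j)}\ge\frac{\|\Delta\|_1^2}{N+mL}.$$

The covariance matrix $K$ of $DY$ satisfies $0\preceq K\preceq(2/m)D\Sigma D$. Its operator and Frobenius norms are therefore at most $2u$, and
$$\operatorname{Var}S=2(D\Delta)^\top K(D\Delta)+\operatorname{tr}K^2\le4su+4u^2.$$
If $Q_1=Q_0$, then $s=0$. If $\|\Delta\|_1\ge g$, then $s\ge2\theta$. In both cases, Chebyshev's inequality bounds the probability of a wrong answer by $0.01$. ∎

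A *literal* is one of the $2n$ conditions $x_j=b$ with $b\in\mathbb B$. Let $S_r$ be the set of literals of a pattern $r$. For a set $S$ of literals, let $v_\omega(S)$ be the probability under $P_\omega$ that some literal in $S$ is violated. Let $\hat v_\omega(S)$ be the corresponding frequency in the first $m$ examples labeled $\omega$.

Both of our tests use data size $4m$. From the first $m$ examples of each class, they either reject or choose a set $I$ of literals and a number $L$. They then perform the following step.

**Comparison step.** Replace each remaining example by the indicator vector in $\mathbb B^{2n}$ of the literals of $I$ that it violates. If there are more than $L$ of these, use the zero vector instead. Apply Lemma 1.

On a random domain, this step receives two equal distributions. If $g=\Omega(1)$ and $L=O(n\log n/m)$, then (2) holds for $m\ge C(n\log n)^{4/5}$ with a sufficiently large constant $C$.

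**Theorem 3** There is a test with data size $O((n\log n)^{4/5})$, using a linear number of arithmetic operations, with the following property. With probability at least $0.9$, it accepts on a random domain, and it rejects if some pattern $r$ satisfies $c_0(r)\le1-\varepsilon$ and $P_1(x)\le(1-\varepsilon)P_0(x)$ whenever $r$ does not appear in $x$. In particular, by (1),
$$m^*_{\rm s}(n,a_1,a_0)=O((n\log n)^{4/5}).$$

**Proof.** Take $m=\lceil C(n\log n)^{4/5}\rceil$, $\eta=\varepsilon/8$ and $\tau=2\ln(800n)/(\eta m)$.

**Step 1:** Reject if some literal $\ell$ has $\hat v_1(\ell)<(1-2\eta)\hat v_0(\ell)-2\tau$.

**Step 2:** Perform the comparison step with
$$I=\{\ell:\hat v_0(\ell)\le2\tau/\eta\},\qquad L=12n\tau/(\eta\varepsilon),\qquad g=\varepsilon^2/2.$$

By Theorem 1, with probability at least $0.99$,
$$|\hat v_\omega(\ell)-v_\omega(\ell)|\le\eta v_\omega(\ell)+\tau\quad\text{for all }\ell\text{ and }\omega. \tag{3}$$
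Assume (3). On a random domain, Step 1 does not reject, since $(1-\eta)/(1+\eta)\ge1-2\eta$.

Now let $r$ be as in the statement, and suppose that Step 1 does not reject. Each $\ell\in S_r$ has $v_1(\ell)\le(1-8\eta)v_0(\ell)$. Since $(1+\eta)(1-8\eta)/(1-\eta)\le1-4\eta$, (3) gives
$$\hat v_1(\ell)\le(1-4\eta)\hat v_0(\ell)+2\tau.$$
As Step 1 did not reject, it follows that $\hat v_0(\ell)\le2\tau/\eta$. Hence $S_r\subseteq I$.

By (3), every $\ell\in I$ has $v_0(\ell)\le3\tau/\eta$. By Markov's inequality, a false example violates more than $L$ literals of $I$ with probability at most $\varepsilon/2$. The means in the comparison step therefore satisfy $\sum_{\ell\in S_r}\mu_{0,\ell}\ge\varepsilon/2$. The pointwise assumption gives $\mu_{1,\ell}\le(1-\varepsilon)\mu_{0,\ell}$ for $\ell\in S_r$. Thus $\|\mu_1-\mu_0\|_1\ge g$, and Lemma 1 completes the proof. ∎

The same test applies to labels explained by any number of short patterns.

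**Corollary 1** Fix $k$. Data size $O((n^k\log n)^{4/5})$ suffices to distinguish random domains from domains of the following kind: the label depends on $x$ only through the value of a DNF $h$ whose terms have at most $k$ literals, and $P_1(h=1)-P_0(h=1)\ge\varepsilon$.

**Proof.** Use the $O(n^k)$ possible terms as variables. The condition $h=0$ is then a pattern. Exchange the two classes and apply Theorem 3. ∎

For a general reliable rule, the true examples that violate it may cancel the bias of every single literal. We handle this by splitting the rule into a short part and a part to which the comparison step applies.

**Theorem 4** $m^*(n,a_1,a_0)=O\big((n\log n)^{4/5}+(1-a_1)n\log n\big)$.

**Proof.** Put $\delta=1-a_1$ and $\eta=\varepsilon/26$. Take
$$m=\left\lceil C\big((n\log n)^{4/5}+\delta n\log n\big)\right\rceil,\qquad k=\left\lfloor\frac{\eta^2m}{\ln(2n+1)}\right\rfloor.$$
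For large $C$, we have $k\ge\max\{1,200\delta n/\eta\}$. Call a set of at most $k$ literals *short*.

**Step 1:** Reject if some short set $S$ has $|\hat v_1(S)-\hat v_0(S)|>2\eta$.

**Step 2:** Choose $I$ to maximize $|I|-(2n/\eta)\hat v_1(I)$. Perform the comparison step with $L=2n/k$ and $g=\varepsilon/2$.

There are at most $(2n+1)^k\le e^{\eta^2m}$ short sets. By Theorem 1, with probability at least $0.99$, all of them satisfy $|\hat v_\omega(S)-v_\omega(S)|\le\eta$ for both $\omega$. Assume this. Step 1 then does not reject on a random domain.

Let $r$ be reliable, and suppose that Step 1 does not reject. By Markov's inequality, we may also assume $\hat v_1(S_r)\le100\delta$, at a cost of $0.01$ in probability. Comparing $I$ with $\emptyset$ and with $I\cup S_r$ gives
$$\hat v_1(I)\le\eta,\qquad |S_r\setminus I|\le(2n/\eta)\hat v_1(S_r)\le k.$$
Thus $S_r\setminus I$ is short, so $v_0(S_r\setminus I)\le\delta+4\eta$. Consequently,
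$$v_0(S_r\cap I)\ge1-a_0-\delta-4\eta\ge\varepsilon-4\eta. \tag{4}$$

Every short $S\subseteq I$ has $v_0(S)\le\hat v_1(I)+3\eta\le4\eta$. Form $S$ by $k$ independent uniform draws from $I$, which is nonempty by (4). A vector that violates more than $L$ literals of $I$ violates one in $S$ with probability at least $1-(1-1/k)^k\ge1/2$. Such vectors therefore have total $P_0$-probability at most $8\eta$. With (4), we obtain
$$\sum_{\ell\in S_r\cap I}\mu_{0,\ell}\ge\varepsilon-12\eta,\qquad\text{while}\qquad\sum_{\ell\in S_r\cap I}\mu_{1,\ell}\le\delta L\le\eta.$$
Hence $\|\mu_1-\mu_0\|_1\ge\varepsilon-13\eta=g$, and Lemma 1 applies. ∎

### 2.3 Hiding a Rule

From now on, let $T=\lceil4\log_2n\rceil$. We use $M$ for the total number of examples.

Let $A$ be a finite set of *tokens*, and let $Z\subseteq A$ be a set of *marked* tokens. A random map $\varphi:A\to\mathbb B^N$ is an *$M$-hiding code of length $N$* if it has the following properties.

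**(C1)** With probability at least $1-n^{-2}$, there is a set $J$ of coordinates such that, for every $v\in A$, we have $\varphi(v)|_J=0$ if and only if $v\notin Z$.

**(C2)** For each $t\le M$, there is a distribution $\Gamma_t$ such that, for all distinct $v_1,\dots,v_t\in A$, the distribution of $(\varphi(v_1),\dots,\varphi(v_t))$ is within distance $n^{-2}$ of $\Gamma_t$.

Thus a pattern recognizes the unmarked tokens, but $M$ code words reveal almost nothing about which tokens are marked. If $|A|\le N$, a uniformly random injection into the unit vectors is such a code. The next lemma accommodates far more than $N$ marked tokens when $M$ is polynomially smaller than $N$. Its use of polynomial extrapolation is in the spirit of moment-matching lower bounds [19, 20].

**Lemma 2** Let $N\le n$. An $M$-hiding code of length $N$ exists whenever
$$M\le\frac N{32T^5}\qquad\text{and}\qquad|Z|\le\frac{N^2}{512MT^8}. \tag{5}$$

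**Proof.** We view $\varphi$ as a matrix with rows indexed by $A$, and draw its $N$ columns independently from a distribution $Q$ on $\mathbb B^A$. Some columns will form the pattern. The others will be perturbed so as to cancel its effect on any $M$ rows. Set
$$\gamma=\frac1{8T},\qquad p=\frac1{4MT^2},\qquad q=\frac{8T^2}N,\qquad u_i=i^2p\quad(1\le i\le T).$$
By (5),
$$Tq/p\le1,\qquad2|Z|T^2q^2/p\le1. \tag{6}$$
Also $p\le u_i\le1/(4M)$.

Let $G_u$ be the product distribution on $\mathbb B^A$ in which every coordinate has mean $u$. Let $F_u$ be the product distribution with mean $u+q$ on $Z$ and mean $u$ elsewhere. Define
$$\alpha_i=2(-1)^{i+1}\binom{2T}{T+i}\Big/\binom{2T}T.$$
A finite difference of order $2T$ annihilates polynomials of smaller degree. Applying this to $i\mapsto g(i^2p)$ on $\{-T,\dots,T\}$ gives
$$g(0)=\sum_{i=1}^T\alpha_i\,g(u_i)\quad\text{for every polynomial } g \text{ of degree less than } T. \tag{7}$$
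In particular, $\sum_i\alpha_i=1$. Note also that $|\alpha_i|\le2$.

*Construction of $Q$.* Fix $u=u_i$, and let $h=F_u/G_u$ be the likelihood ratio. We have $(1+x)^T\le1+Tx+T^2x^2$ for $|Tx|\le1$. Hence, by (6),
$$\mathbf E_{G_u}h^T=\left[u\Big(1+\frac qu\Big)^T+(1-u)\Big(1-\frac q{1-u}\Big)^T\right]^{|Z|}\le\left(1+\frac{2T^2q^2}p\right)^{|Z|}\le e.$$
It follows that $F_u(h>2)\le2^{1-T}\mathbf E_{G_u}h^T\le6\cdot2^{-T}$. Let $F_i'$ be $F_{u_i}$ conditioned on $h\le2$. Then
$$F_i'\le4G_{u_i}\ \text{ pointwise},\qquad\|F_i'-F_{u_i}\|_1\le12\cdot2^{-T}. \tag{8}$$
Define
$$Q=\gamma F_0+\sum_{i=1}^T\Big(\frac1TG_{u_i}-\gamma\alpha_iF_i'\Big).$$
Each term of the sum is nonnegative by (8), since $4\gamma|\alpha_i|\le1/T$. The total mass is $\gamma+1-\gamma=1$. Thus $Q$ is a probability distribution, and $Q\ge\gamma F_0$.

*Property (C1).* Let $J$ consist of the columns that vanish outside $Z$. Fix $v\in Z$. Each column belongs to $J$ and has a one at $v$ with probability at least $\gamma q=T/N$. So (C1) fails with probability at most $|Z|e^{-T}\le n^{-2}$.

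*Property (C2).* Restrict all distributions to $t\le M$ distinct tokens. Each factor of $F_u$ is a probability distribution not depending on $u$, plus $u$ times a signed measure of $\ell_1$-norm 2. Thus $F_u$ is a polynomial in $u$, and its coefficient of $u^s$ has $\ell_1$-norm at most $\binom ts2^s\le(2M)^s$. By (7), the terms of degree less than $T$ cancel in $F_0-\sum_i\alpha_iF_{u_i}$. Since $2Mu_i\le1/2$,
$$\Big\|F_0-\sum_i\alpha_iF_{u_i}\Big\|_1\le2T\sum_{s\ge T}2^{-s}=4T\,2^{-T}.$$
With (8), the restricted distributions satisfy
$$\Big\|Q-\frac1T\sum_iG_{u_i}\Big\|_1\le\gamma(4T+24T)2^{-T}\le4\cdot2^{-T}.$$
The restriction of $\frac1T\sum_iG_{u_i}$ does not depend on the choice of the tokens. Let $\Gamma_t$ be the distribution of $N$ independent columns drawn from it. The distance in (C2) is then at most $2N2^{-T}\le n^{-2}$. ∎

With hiding codes, a test learns essentially nothing except which tokens are equal. To state this, let $\nu_1,\nu_0$ be distributions on $A^R$. We call an element of $A^R$ a *row* and its positions *slots*. For $y\in\mathbb B^M$, draw $M$ independent rows, the $i$-th from $\nu_{y_i}$. Their *collision structure* is $\Pi=(\Pi_1,\dots,\Pi_R)$, where $\Pi_s$ partitions $\{1,\dots,M\}$ into *blocks* according to the token in slot $s$. We call $y$ *balanced* if each label occurs at least $M/4$ times.

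**Lemma 3** Let $M\ge100$ be even and let $R\le n$. Suppose that $(A,Z)$ has an $M$-hiding code of length $\lfloor n/R\rfloor$, and that the following hold.

**(S1)** A row from $\nu_0$ always contains a marked token. A row from $\nu_1$ contains one with probability at most $1-a_1$.

**(S2)** There is a distribution $\Lambda$ such that, for every balanced $y$, the distribution of $\Pi$ is within distance $1/20$ of $\Lambda$.

Then $m^*(n,a_1,a_0)>M/2$. If rows from $\nu_1$ never contain a marked token, then also $m^*_{\rm s}(n,a_1,a_0)>M/2$.

**Proof.** Draw independent copies $\varphi_1,\dots,\varphi_R$ of the code. Let $P_\omega$ be the distribution of $(\varphi_1(v_1),\dots,\varphi_R(v_R))$, padded with zeros, for $v\sim\nu_\omega$. With probability at least $1-1/n$, every copy has a set $J$ as in (C1). The pattern that requires zeros on all these sets is then reliable by (S1). Under the last hypothesis, it is $(1,0)$-reliable.

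We compare $(P_1,P_0)$ with the random domain in which both classes have distribution $(P_1+P_0)/2$. In either case, the test receives the encodings of $M$ rows, of which the first $M/2$ are labeled true. In the first case, $y$ is the vector of labels. In the second, $y$ is uniformly random, and it is balanced except with probability $2e^{-M/8}<0.001$.

Fix the rows, and list the distinct tokens of each slot in order of first appearance. By (C2), the distribution of the encoded data is within distance $R/n^2\le1/n$ of a distribution determined by $\Pi$. By (S2), the two distributions of the data, averaged over the codes, are at distance at most
$$2(1/20+1/n)+0.001<1/4.$$
A successful test would reject with probability at least $\frac23(1-1/n)$ in the first case and at most $1/3$ in the second. This is impossible. ∎

### 2.4 Lower Bounds on $m^*_{\rm s}$ and $m^*$

The first construction places, in each slot, the hard instance for closeness testing from [1, 19]. We need an estimate for it with a fixed number of examples.

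**Lemma 4** Throw $t_1\ge M/16$ balls labeled 1 and $t_0$ balls labeled 0 independently and uniformly into $M$ bins, where $t=t_1+t_0\le M$. Let $\Phi_{ij}$ count the bins with $i$ balls labeled 1 and $j$ balls labeled 0. Put $\Phi=(\Phi_{ij})_{i+j\ge2}$, and let $e_{ij}$ denote the unit vectors. Then $d(\Phi,\Phi+e_{20})=O(M^{-1/2})$.

**Proof.** A value $\phi$ of $\Phi$ determines $\phi_{10}$, $\phi_{01}$ and $\phi_{00}$, and
$$\Pr(\Phi=\phi)=\frac{M!\,t_1!\,t_0!}{M^t\prod_{i,j\ge0}\phi_{ij}!\,(i!\,j!)^{\phi_{ij}}}.$$
Therefore
$$\rho(\phi):=\frac{\Pr(\Phi=\phi+e_{20})}{\Pr(\Phi=\phi)}=\frac{\phi_{10}(\phi_{10}-1)}{2(\phi_{20}+1)(\phi_{00}+1)},$$
and the distance in question equals $\mathbf E(1-\rho(\Phi))^+$.

With $z=1-1/M$, the means of $\Phi_{00}$, $\Phi_{10}$ and $\Phi_{20}$ are
$$b_0=Mz^t,\qquad b_1=t_1z^{t-1},\qquad b_2=\frac{t_1(t_1-1)}{2M}z^{t-2}.$$
All three are $\Omega(M)$, and $b_1^2\ge2b_2b_0$. Put
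$$x_1=\frac{\Phi_{10}}{b_1},\quad x_2=\frac{(\Phi_{10}-1)^+}{b_1},\quad x_3=\frac{\Phi_{20}+1}{b_2},\quad x_4=\frac{\Phi_{00}+1}{b_0}.$$
Then $\rho(\Phi)\ge x_1x_2/(x_3x_4)\ge1-\sum_i|1-x_i|$. Moving one ball changes each $\Phi_{ij}$ by at most 2, so Theorem 2 gives $\mathbf E|1-x_i|=O(M^{-1/2})$. ∎

**Theorem 5** $m^*_{\rm s}(n,a_1,a_0)>\lfloor n^{4/5}/T^5\rfloor$. This holds even if rejection is required only on domains with a $(1,0)$-reliable rule.

**Proof.** Set
$$R=T,\qquad N=\lfloor n/T\rfloor,\qquad M=2\lfloor n^{4/5}/T^5\rfloor,\qquad W=\left\lfloor\frac{N^2}{512MT^8}\right\rfloor.$$
Then
$$M^{3/2}/W=O(M^{5/2}T^{10}/n^2)=O(T^{-5/2}). \tag{9}$$
Let $A$ be the disjoint union of a set $H$ of $M$ *heavy* tokens and two sets $A_1,A_0$ of $W$ *light* tokens each. Mark $Z=A_0$. Lemma 2 supplies the code.

To draw a row labeled $\omega$, fill the slots independently. Each slot receives a uniform token from $H$ with probability $1/2$, and a uniform token from $A_\omega$ otherwise. For $\omega=1$, this defines $\nu_1$. To define $\nu_0$, we condition on the row containing a light token. Then (S1) holds, and rows from $\nu_1$ contain no marked token. The conditioning changes the joint distribution of the rows by at most $M2^{-T}=o(1)$, so we ignore it in checking (S2).

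Let $\Lambda$ be the distribution of the collision structure when all occurrences of light tokens are regarded as distinct. It does not depend on $y$. The slots are independent under both distributions. It therefore suffices to show that, for balanced $y$, the distance in one slot is $o(1/T)$.

Both distributions of $\Pi_s$ are invariant under the permutations of rows that preserve $y$. The orbit of a partition is determined by the numbers of its blocks with $i$ rows labeled 1 and $j$ rows labeled 0, for $i+j\ge2$. So we need only compare these counts.

Condition on the set of rows with a heavy token in the slot, and on all the light tokens in the slot. Except with probability $4e^{-M/32}+M^3/W^2$, there are at least $M/16$ heavy rows of each label, and no light token occurs three times. The counts under $\Lambda$ are then the vector $\Phi$ of Lemma 4. The actual counts are $\Phi+k_1e_{20}+k_0e_{02}$, where $k_\omega$ is the number of repeated tokens in $A_\omega$.

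By Lemma 4, its version with the labels exchanged, and the triangle inequality, the conditional distance is $O((k_1+k_0)/\sqrt M)$. Since $\mathbf E(k_1+k_0)\le M^2/W$, the distance in one slot is
$$O\left(e^{-M/32}+M^3/W^2+M^{3/2}/W\right)=O(T^{-5/2})$$
by (9). Thus (S2) holds. Lemma 3 applies, and the rules constructed in its proof are $(1,0)$-reliable. ∎

The second construction uses the true examples that a reliable rule is allowed to miss. It is an instance of quiet planting [15] in a regime where the collisions form a forest.

**Lemma 5** Let $R\ge2$, $|Z|=W=100M$ and $|A|=V=RW$. Let $\kappa_1,\kappa_0$ be distributions on $\mathbb B^R$ under which each coordinate has mean $\beta=1/R$. Define $\nu_\omega$ by drawing a bit vector from $\kappa_\omega$, and then independently replacing each one by a uniform marked token and each zero by a uniform unmarked token. Then (S2) holds, where $\Lambda$ is the distribution of the collision structure of independent uniform tokens.

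**Proof.** Fix $y$, and let $P$ be the resulting distribution of $\Pi$. Associate with $\Pi$ the bipartite graph that joins each row to the $R$ blocks containing it. Write $|D|$ for the number of rows in a component $D$, and put $U(\Pi)=\sum_D|D|^2$. We claim that, if this graph is a forest, then
$$P(\Pi)/\Lambda(\Pi)\ge\exp(-3U(\Pi)/W). \tag{10}$$

Let $t_s$ be the number of blocks in slot $s$, so that $\Lambda(\Pi)=V^{-MR}\prod_s(V)_{t_s}$. Let $\sigma$ assign a bit to every block, indicating whether its token is marked. Let $k_s$ count the marked blocks in slot $s$, and let $\sigma|_i$ be the bit vector of row $i$. Put $\beta_1=\beta$ and $\beta_0=1-\beta$. Counting the choices of tokens gives
$$\frac{P(\Pi)}{\Lambda(\Pi)}=\sum_\sigma\left[\prod_{i=1}^M\kappa_{y_i}(\sigma|_i)\prod_{\text{blocks }B}\beta_{\sigma_B}^{\,1-|B|}\right]\prod_{s=1}^Re^{h_s}, \tag{11}$$
where
$$h_s=\ln\frac{(W)_{k_s}}{W^{k_s}}+\ln\frac{(V-W)_{t_s-k_s}}{(V-W)^{t_s-k_s}}-\ln\frac{(V)_{t_s}}{V^{t_s}}.$$

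On a forest, the bracket in (11) is a probability distribution on $\sigma$. Indeed, root each component at a row and draw the bits of that row. Then draw the bits of each further row conditionally on the one bit that it shares with its parent block. Under this distribution, every block is marked with probability $\beta$, and different components are independent. A component $D$ has at most $|D|$ blocks in each slot, so
$$\mathbf E(k_s-\beta t_s)^2\le\beta(1-\beta)U(\Pi). \tag{12}$$

Let $\psi(x)=-\int_0^x\ln(1-z)\,dz$. Comparing a sum with an integral shows that, for integers $0\le k\le K/2$,
$$-K\psi(k/K)\le\ln\frac{(K)_k}{K^k}\le-K\psi(k/K)+\frac{2k}K.$$
Hence
$$h_s\ge V\psi\Big(\frac{t_s}V\Big)-W\psi\Big(\frac{k_s}W\Big)-(V-W)\psi\Big(\frac{t_s-k_s}{V-W}\Big)-\frac{2t_s}V.$$
Expand $\psi$ around $t_s/V$, using $\psi''\le2$ on $[0,1/2]$. The constant and linear terms cancel, and we obtain
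$$h_s\ge-\frac{(k_s-\beta t_s)^2}{V\beta(1-\beta)}-\frac{2t_s}V.$$
By (12) and $t_s\le M\le U(\Pi)$, we have $\mathbf Eh_s\ge-3U(\Pi)/V$. Jensen's inequality in (11) now proves (10).

Finally, draw $\Pi$ from $\Lambda$, and put $\lambda=MR/V=M/W=1/100$. Along a path or cycle of the graph, consecutive blocks lie in different slots. The required equalities of tokens are therefore independent, each with probability $1/V$. Counting cycles, and counting paths from a given row, we get
$$\Pr(\text{there is a cycle})\le\sum_{j\ge2}\lambda^j,\qquad\mathbf EU(\Pi)\le M\sum_{j\ge0}\lambda^j.$$
With (10), this yields
$$d(P,\Lambda)=\mathbf E\left(1-\frac{P(\Pi)}{\Lambda(\Pi)}\right)^+\le\frac{\lambda^2+3\lambda}{1-\lambda}<\frac1{20}.\qquad∎$$

**Theorem 6** Let $a_1<1$, $R=\lceil1/(1-a_1)\rceil$ and $N=\lfloor n/R\rfloor$. If an integer $m$ satisfies
$$50\le m\le\max\left\{\frac N{64T^5},\ \frac N{200R}\right\},$$
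then $m^*(n,a_1,a_0)>m$.

**Proof.** Put $M=2m$. Since $a_1>0$, we have $R\ge2$. In Lemma 5, let $\kappa_0$ be uniform on the $R$ unit vectors. Let $\kappa_1$ give the all-one vector with probability $1/R$, and the zero vector otherwise. Then (S2) holds, and (S1) holds because $1/R\le1-a_1$.

If $m\le N/(64T^5)$, then (5) holds with $|Z|=100M$, since $T^2\ge50$. Lemma 2 then supplies the code. If $m\le N/(200R)$, then $|A|=100RM\le N$, and we use the code made of unit vectors. In both cases, Lemma 3 applies. ∎

Combining these bounds gives the main result.

**Theorem 7** Under Assumptions 1 and 2, there are constants $c,C>0$, depending only on $\varepsilon$, such that for all sufficiently large $n$,
$$c\,\frac{n^{4/5}+(1-a_1)n}{\log^5n}\le m^*(n,a_1,a_0)\le C\big((n\log n)^{4/5}+(1-a_1)n\log n\big)$$
and
$$c\,\frac{n^{4/5}}{\log^5n}\le m^*_{\rm s}(n,a_1,a_0)\le C(n\log n)^{4/5}.$$
Moreover, for fixed $a_0<a_1<1$, we have $m^*(n,a_1,a_0)=\Theta(n)$, with constants depending on $a_1$ and $a_0$.

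**Proof.** The upper bounds are Theorems 3 and 4. Theorem 5 gives the lower bound on $m^*_{\rm s}$, and also that on $m^*$ when $(1-a_1)n\le n^{4/5}$. Otherwise, Theorem 6 applies with $N\ge(1-a_1)n/4$.

For fixed $a_1<1$, the second term in Theorem 6 is $\Omega(n)$. For the matching upper bound, note that there are $3^n$ patterns. By Theorem 1, data size $O(n)$ makes all their frequencies accurate to within $\varepsilon/5$, with probability $1-o(1)$. It then suffices to reject if some pattern has $f(r,X_1)-f(r,X_0)>\varepsilon/2$. ∎

## 3 Comparison with the Threshold for Random Data

We now compare Theorem 7 with the data sizes needed for removing deceptive rules and for finding a reliable one. The following facts are standard, and we include the short proofs.

**Theorem 8** Under Assumptions 1 and 2, the following hold for sufficiently large $n$.

1. For a sufficiently large constant $C$, a data set of size $m\ge Cn$ from any random domain contains an $(a_1,a_0)$-good rule with probability $o(1)$.
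2. There is a random domain for which a data set of any size $m\le n/(6\ln n)$ contains a $(1,0)$-good rule with probability at least $1-1/n$.
3. Let $n$ be even and $m\le\varepsilon n/8$. For every method that outputs a pattern, there is a domain with a $(1,0)$-reliable rule on which the output is $(a_1,a_0)$-reliable with probability $O(1/n)$.

**Proof.** Part 1 follows from the last paragraph of the proof of Theorem 7.

For part 2, a $(1,0)$-good rule stays good when examples are deleted, so take $m=\lfloor n/(6\ln n)\rfloor$. Let the variables be independent with mean $1/(m+1)$. Consider the pattern that requires a zero in each variable that vanishes on all true examples. A given variable excludes a given false example with probability at least $1/(e(m+1))$. So the pattern fails to be $(1,0)$-good with probability at most $m\exp(-n/(e(m+1)))\le1/n$.

For part 3, split the $n$ unit vectors into two equal halves uniformly at random, and let $P_1$ and $P_0$ be uniform on the halves. Fix the data and the output $r$. Suppose that the data contain $s_\omega$ distinct vectors labeled $\omega$. The unseen true vectors form a uniformly random subset, of size $n/2-s_1$, of all unseen vectors. Hence $c_1(r)-c_0(r)$ has conditional mean at most
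$$\frac2n\big(s_1+|s_1-s_0|\big)\le\frac{4m}n\le\frac\varepsilon2,$$
and conditional variance at most $4/n$. Chebyshev's inequality and averaging over the split complete the proof. ∎

Thus the threshold proposed in [11, 12], taken over all random domains, gives the right worst-case size for *finding* a reliable rule, up to a logarithmic factor. For fixed $a_1<1$, it also gives the right size for detecting an arbitrary reliable rule.

For single-rule domains, detection is polynomially cheaper. Throughout the range
$$C(n\log n)^{4/5}\le m\le n/(6\ln n),$$
random data can contain perfect rules, and no method can find a reliable rule on every single-rule domain. Nevertheless, the test of Theorem 3 distinguishes every single-rule domain from every random domain.

## 4 Conclusion

We determined, up to polylogarithmic factors and for a constant gap between the thresholds, the worst-case data size needed for telling a reliable rule from random labels. It is $n^{4/5}+(1-a_1)n$ in general and $n^{4/5}$ for single-rule domains.

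Our tests decide between these two cases only. On a domain of neither kind, a rejection is evidence that the labels are not random, but it does not certify a reliable rule. The test of Theorem 4 enumerates sets of literals, and we do not claim that it runs in polynomial time. The exact logarithmic factors, the dependence on a vanishing gap, and the needed size for rules of bounded length remain open.
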